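\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MMD}{\operatorname{MMD}}

\begin{document}

\title{The Price of Gradient Blindness for the Correlations of IQP Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An instantaneous quantum polynomial (IQP) Born machine can be grown from a seed by adding gates with large loss gradients.
W\"olckert et al.\ showed that an affine seed traps this search under exact gradients, so that the seed of one-qubit gates reaches only gates on an odd number of qubits.
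Their theorem restricts the gates but does not bound the error of the model.
Here we show that the worst-case price of the trap for the correlations of $n$ qubits is $\Theta(\log n/n)$.
For every affine seed and large $n$, one layer of two-qubit gates produces a target on which every trapped circuit, whatever its size and angles, misses a one- or two-qubit correlation by $\Omega(\log n/n)$.
Conversely, for every target some trapped circuit with $n^{O(\log n)}$ gates on $O(\log^2n)$ qubits each reproduces all $k$-qubit correlations within $O(k\log n/n)$.
Unrestricted IQP circuits have the same worst-case rate, so no seed improves on it.
If the gates act on a bounded number of qubits, the worst-case price stays above a constant independent of $n$.
All results concern circuits without hidden qubits, and the upper bounds show that good circuits exist, not that training finds them.
\end{abstract}

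\maketitle

\section{Introduction}\label{sec:intro}

A Born machine models binary data by the outcomes of measuring a parameterized quantum state.
When an instantaneous quantum polynomial (IQP) circuit \cite{shepherd} prepares the state, a classical computer can estimate every parity correlation of the output.
Training at scale fits these correlations to those of the data, with a loss that puts most of its weight on correlations of few qubits \cite{recio,rudolph}.

Adaptive algorithms choose the gates during training \cite{grimsley}.
They start from a seed and repeatedly add the candidates with the largest gradients.
W\"olckert et al.~\cite{woelckert} discovered that this rule can be trapped.
If the generators of the seed lie on an affine hyperplane of $\F^n$ that misses the origin, every candidate outside the hyperplane has zero gradient in every round.
The usual seed of one-qubit gates is of this kind and reaches only gates on an odd number of qubits.
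Adding the edges of the Chow-Liu (CL) tree \cite{chow} removes the trap and lowers the loss in their experiments.

This result concerns gates and leaves the distributions aside.
The hyperplane still holds $2^{n-1}$ gates, and these might imitate the missing ones.
To turn the trap into a limit on learning, one needs a lower bound that survives every choice of these gates and their angles.
Counting parameters does not give such a bound for one- and two-qubit correlations, because there are only $O(n^2)$ of them.

In this work, we prove such a bound and show that it is optimal up to a constant factor.
We construct a target that the CL seed represents exactly and on which every trapped circuit misses a one- or two-qubit correlation by $\Omega(\log n/n)$.
We also construct, for every target, a trapped circuit of quasipolynomial size that matches all $k$-qubit correlations within $O(k\log n/n)$.
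The trap therefore has a price that no number of gates removes, but for correlations of fixed order this price vanishes as $n$ grows.
On a second target, the lower bound holds for all IQP circuits on $n$ qubits.
A vanishing worst-case price requires gates on more and more qubits, and we show that it stays above a constant when their order is bounded.

The main tool is a variance inequality.
Suppose that all qubits flip rarely, that almost all flips fall into one set of qubits, and that the mean number of flips is large but small against the logarithm of the inverse flip probability.
Then the number of flips in this set has variance at least about its mean.
If the equation of the hyperplane does not involve the set, a trapped circuit has variance at least about twice the mean.

Section~\ref{sec:prelims} defines trapped circuits and the error measures, and Sec.~\ref{sec:related} discusses earlier work.
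Section~\ref{sec:theory} states the upper bound, the variance inequality and the matching lower bounds.
Section~\ref{sec:practice} treats pools of bounded order and the maximum mean discrepancy (MMD).
Section~\ref{sec:conclusion} lists what remains open, and the appendices hold the proofs and two examples.

\section{Preliminaries}\label{sec:prelims}

\subsection{IQP circuits and their phases}

An IQP circuit on $n$ qubits is a product
\begin{equation}
    U_\theta=\prod_{g\in\mathcal{G}}\exp(\ii\theta_gX^g)
\end{equation}
over a set of generators $\mathcal{G}\subseteq\F^n\setminus\{0\}$, where $X^g=\bigotimes_iX^{g_i}$.
The Hamming weight $|g|$ is the order of the gate, and a gate of order $k$ is also called $k$-body.
The Born distribution is $p(x)=|\langle x|U_\theta|0\rangle^{\otimes n}|^2$.
Every qubit is part of the output, so there are no hidden qubits.

We write $\chi_x(z)=(-1)^{x\cdot z}$ and $\hat h(x)=\E_z[h(z)\chi_x(z)]$, with $z$ uniform on $\F^n$.
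The phase of the circuit is the real function $\varphi=\sum_g\theta_g\chi_g$.
With $f=e^{\ii\varphi}$, diagonalizing the gates gives $p(x)=|\hat f(x)|^2$.
The correlation of a distribution $q$ at the frequency $a\in\F^n$ is $C^a_q=\sum_xq(x)(-1)^{a\cdot x}$.
For a Born distribution, Parseval's identity gives
\begin{equation}\label{eq:corr}
    C^a_p=\E_z\bigl[f(z\oplus a)\overline{f(z)}\bigr]=\E_z\cos\bigl(\varphi(z\oplus a)-\varphi(z)\bigr).
\end{equation}

\subsection{Trapped circuits}

A seed $\mathcal{G}$ is affine for $a_0$ if $a_0\cdot g=1$ for all $g\in\mathcal{G}$.
A candidate $s\notin\mathcal{G}$ is visible if the derivative of some correlation with respect to $\theta_s$ at $\theta_s=0$ is nonzero for some angles.
By Theorem~2 of Ref.~\cite{woelckert}, the visible candidates of an affine seed are exactly the $s\notin\mathcal{G}$ in its span with $a_0\cdot s=1$.

\begin{definition}[Trapped circuit]
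    Let $a_0\neq0$.
    A circuit is trapped for $a_0$ if $a_0\cdot g=1$ for each of its generators.
    We denote the set of Born distributions of these circuits by $\mathcal{T}(a_0)$ and that of all IQP circuits on $n$ qubits by $\mathcal{A}$.
\end{definition}

A search that starts from an affine seed and adds only visible candidates stays in $\mathcal{T}(a_0)$.
If the seed spans $\F^n$, every gate on the hyperplane is active or visible, so visibility imposes no further restriction.
The one-body seed $\{e_1,\dots,e_n\}$ has $a_0=1^n$, and its trapped circuits are those whose gates all have odd order.
In terms of the phase, a real function $\varphi$ belongs to a circuit trapped for $a_0$ exactly when
\begin{equation}\label{eq:odd}
    \varphi(z\oplus a_0)=-\varphi(z)\quad\text{for all }z.
\end{equation}

\subsection{Error measures}

We compare a target $q$ with a model $p$ through
\begin{align}
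    \Delta(q,p)&=\max_{a\neq0}\frac{|C^a_q-C^a_p|}{|a|},\\
    \Delta_2(q,p)&=\max_{1\leq|a|\leq2}|C^a_q-C^a_p|.
\end{align}
Since $\Delta_2\leq2\Delta$, we prove upper bounds for $\Delta$ and lower bounds for $\Delta_2$.
The squared MMD with a Gaussian kernel of bandwidth $\sigma$ is \cite{rudolph,recio}
\begin{equation}\label{eq:mmd}
    \MMD^2_\sigma(q,p)=\E_{a\sim\Lambda_\sigma}\bigl[(C^a_q-C^a_p)^2\bigr].
\end{equation}
The bits of $a\sim\Lambda_\sigma$ are independent with mean $p_\sigma=(1-e^{-1/(2\sigma^2)})/2\leq1/(4\sigma^2)$.
Logarithms are natural unless a base is given.
The constants $c_1,c_2,\dots$ and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are positive and absolute, and ``large $n$'' means above an absolute threshold.

\section{Related work}\label{sec:related}

The closest work is that of W\"olckert et al.~\cite{woelckert}.
They prove that affine seeds are trapped, explain the trap by the symmetry in Eq.~\eqref{eq:odd}, and observe its effect on the loss numerically.
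Here, we bound the error of the best trapped circuit from both sides.

IQP circuits without hidden qubits are not universal, already on two qubits \cite{recio}.
Kurkin et al.~\cite{kurkin} restore universality with hidden qubits, which in their first construction select one bitstring from a list.
Lee and Kim~\cite{lee} relate the gain of mixtures to the smallest MMD that one circuit on a fixed graph can reach.
Liu et al.~\cite{liu} derive an MMD floor for an architecture under the assumption that it cannot tune the frequencies outside a given set.
Our upper bound adapts the list construction of Kurkin et al.\ and lets the output qubits make the selection.
We know of no earlier matching bounds for the correlation error of IQP circuits of unrestricted size without hidden qubits, whether trapped or not.

Close correlations do not imply close distributions.
A distribution with polynomial support can match all correlations of a target to inverse-polynomial accuracy \cite{dunjko}, and we use this standard sampling argument.
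Classical models also reproduce the low-order correlations of trained IQP circuits \cite{crognaletti,xu}.
Xu et al.~\cite{xu} use weakly coupled disjoint pairs to separate a circuit from their classical sampler by a global parity.
Our hard target has the same form, but one- and two-qubit correlations separate it from all trapped circuits.

The rate $\log n/n$ is familiar from collective coin flipping.
Ben-Or and Linial~\cite{benor} construct a nearly balanced Boolean function in which every variable has influence $O(\log n/n)$, and Kahn, Kalai and Linial~\cite{kkl} prove that this is optimal.
Our selection rule is a variant of that construction, and our lower bound uses hypercontractivity on small sets in the manner of Refs.~\cite{kkl,talagrand}.
The theorem of Kahn, Kalai and Linial does not apply directly, because a phase can change in many small steps.
We therefore separate the current of $f$ into a gradient part and a curl part, as is common for circle-valued maps \cite{bbh}, and control the curl with a semigroup formula of Ivanisvili et al.~\cite{ivv}.

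\section{The price of the trap}\label{sec:theory}

\subsection{Approximation by trapped circuits}

\begin{theorem}[Approximation]\label{thm:upper}
    Let $n$ be large, let $a_0\neq0$ and let $q$ be any distribution on $\F^n$.
    There is a circuit trapped for $a_0$, with $n^{O(\log n)}$ gates of order $O(\log^2n)$, whose Born distribution $p$ satisfies
    \begin{equation}
        \Delta(q,p)\leq c_1\frac{\log n}{n}.
    \end{equation}
\end{theorem}

Appendix~\ref{app:upper} gives the proof.
A trapped circuit can output any fixed bitstring $x$, by making $f$ a multiple of $\chi_x$.
We let $z$ choose this bitstring from a list of samples of $q$.
The coordinates of $z$ form blocks of size $O(\log n)$, the blocks elect a winner, and the winner names the sample.
One coordinate changes the outcome with probability $O(\log n/n)$, so the two factors in Eq.~\eqref{eq:corr} almost always refer to the same sample when $|a|$ is small.

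\subsection{Bunching}

Rare independent flips have a count whose variance is close to its mean.
In quantum optics, a smaller variance is a signature of nonclassical light \cite{mandel}.
The next theorem rules out a markedly smaller variance for IQP circuits in a dilute regime, and it doubles the bound for trapped circuits.

\begin{theorem}[Bunching]\label{thm:bunching}
    Let $x$ be the output of an IQP circuit on $n$ qubits and let $1\leq r\leq n$.
    Put $N=x_1+\dots+x_r$, $\lambda=\E N$ and $K=\E[x_{r+1}+\dots+x_n]$.
    Suppose that $\delta,\eta\in(0,1)$ satisfy $\Pr[x_i=1]\leq\delta$ for all $i\leq n$, and
    \begin{equation}\label{eq:dilute}
        K\leq\eta\lambda,\qquad\frac1\eta\leq\lambda\leq\eta\log\frac1\delta.
    \end{equation}
    Then the following statements hold.
    \begin{enumerate}
        \item $\Var N\geq(1-c_2\eta^{1/4})\lambda$.
        \item If the circuit is trapped for a frequency $a_0$ that vanishes on the first $r$ qubits, then $\Var N\geq2(1-c_2\eta^{1/4})\lambda$.
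    \end{enumerate}
\end{theorem}

Appendix~\ref{app:bunching} gives the proof.
The theorem places no restriction on the number of gates, their order or their angles.
Informally, every gate in the second statement acts on one of the last $n-r$ qubits, and these qubits must stay almost silent.
The circuit then cannot flip the first $r$ qubits one at a time.
Example~\ref{ex:needed} shows that the conditions on $K$ and on the flip probabilities of the last qubits cannot be dropped.

\subsection{Matching lower bounds}\label{sec:pairs}

\begin{definition}[Pair target]\label{def:pair}
    Let $g_1,\dots,g_r$ be two-body generators on disjoint pairs with $a_0\cdot g_j=0$, and let $0<\rho<1$.
    The pair target $q_{r,\rho}$ is the Born distribution of these $r$ gates at the common angle $\arcsin\sqrt\rho$.
\end{definition}

Pairing qubits on which $a_0$ agrees gives at least $(n-2)/2$ such generators.
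Under $q_{r,\rho}$, each pair independently reads $11$ with probability $\rho$ and $00$ otherwise, and the remaining qubits read $0$.
Two qubits have positive mutual information only if they form a pair.
The CL tree is a spanning tree of maximal total mutual information, so it contains all pairs.
The CL seed of $q_{r,\rho}$ thus represents this target exactly before any gate is added.

\begin{theorem}[Lower bounds]\label{thm:lower}
    Let $n$ be large and $r=\lfloor n^{1/3}\rfloor$.
    \begin{enumerate}
        \item There is a $\rho=\Theta(\log n/r)$ such that for every $a_0\neq0$ the pair target satisfies
        \begin{equation}
            \Delta_2(q_{r,\rho},p)\geq c_3\frac{\log n}{n}\quad\text{for all }p\in\mathcal{T}(a_0).
        \end{equation}
        \item There is a distribution $q'$ with $\Delta_2(q',p)\geq c_3\log n/n$ for all $p\in\mathcal{A}$.
    \end{enumerate}
\end{theorem}

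Appendix~\ref{app:lower} gives the proof.
One- and two-qubit correlations determine all quantities in Theorem~\ref{thm:bunching}, also after we replace the second bit of each pair by the parity of the pair.
A trapped circuit that matched them too well would have about half the variance that the theorem demands.
For the one-body seed, the obvious imitation of the pair target attaches an idle third qubit to every gate (see Example~\ref{ex:spread}).
Theorem~\ref{thm:lower} says that interference among all $2^{n-1}$ odd gates improves on this imitation by at most a constant factor.

\begin{corollary}[Price]\label{cor:price}
    Let $E_{\mathcal{T}}(q)$ and $E_{\mathcal{A}}(q)$ be the minima of $\Delta(q,p)$ over $\mathcal{T}(a_0)$ and over $\mathcal{A}$.
    For large $n$ and every $a_0\neq0$, each of
    \begin{equation*}
        \sup_q\,[E_{\mathcal{T}}(q)-E_{\mathcal{A}}(q)],\quad\sup_qE_{\mathcal{T}}(q),\quad\sup_qE_{\mathcal{A}}(q)
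    \end{equation*}
    is $\Theta(\log n/n)$.
\end{corollary}

Indeed, Theorem~\ref{thm:upper} bounds all three quantities from above.
The pair target has $E_{\mathcal{A}}=0$ and bounds the first two from below, and $q'$ bounds the third.
The first quantity is the most that a seed can gain in the best achievable $\Delta$ over a spanning affine seed when the pool is unrestricted.
The third shows that no seed improves the worst-case rate.

\section{Bounded pools and the MMD loss}\label{sec:practice}

\subsection{Pools of bounded order}

The pools of Ref.~\cite{woelckert} hold gates of order at most six.
With any fixed cap, the worst-case error no longer vanishes as $n$ grows.

\begin{theorem}[Bounded order]\label{thm:order}
    Let $n\geq4$, $k\geq1$ and $a_0\neq0$, and put $r=\lceil n/4\rceil$ and $\rho=9^{-k-2}$.
    If $p$ is the Born distribution of a circuit trapped for $a_0$ with gates of order at most $k$, then
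    \begin{equation}
        \Delta_2(q_{r,\rho},p)\geq\frac{9^{-k-2}}{16k}.
    \end{equation}
\end{theorem}

Appendix~\ref{app:order} gives the proof.
To reach the rate $\log n/n$ on all pair targets, a trapped circuit therefore needs order $\Omega(\log n)$, while order $O(\log^2n)$ suffices by Theorem~\ref{thm:upper}.

\subsection{The MMD loss}

The MMD averages over the frequencies and so tolerates a large error on a few qubits.
This allows an upper bound that keeps the number of gates.

\begin{theorem}[MMD]\label{thm:mmd}
    Let $n$ be large, $a_0\neq0$ and $1\leq\sigma^2\leq n$.
    \begin{enumerate}
        \item For every $q$, the circuit of Theorem~\ref{thm:upper} has $\MMD^2_\sigma(q,p)\leq c_1^2\log^2n/\sigma^4$.
        \item There is a single gate of order at least $n-1$ whose Born distribution $q$ has $\MMD^2_\sigma(q,p)\geq c_4/\sigma^4$ for all $p\in\mathcal{T}(a_0)$.
        \item If $q$ is the Born distribution of $m$ gates of order at most $k$, then some circuit with at most $m$ gates of odd order at most $k+1$ has $\MMD^2_\sigma(q,p)\leq1/\sigma^2+1/n$.
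    \end{enumerate}
\end{theorem}

Appendix~\ref{app:mmd} gives the proof.
For the scaling $\sigma^2=\Theta(n)$ used in training \cite{rudolph,lee}, the worst-case squared MMD of the best trapped circuit lies between $\Omega(1/n^2)$ and $O(\log^2n/n^2)$.
We do not close this logarithmic gap.

\section{Conclusion}\label{sec:conclusion}

An affine seed hides half of all gates from an adaptive search with exact gradients.
We show that this costs $\Theta(\log n/n)$ in the worst-case correlation error $\Delta$.
The lower bound holds for a layer of two-body gates that the CL seed contains, and the upper bound holds for every target.
The trap theorem of Ref.~\cite{woelckert} thus extends to a bound on the error that is independent of training, and for unrestricted pools this bound cannot be raised by more than a constant factor.
For pools of bounded order, the worst-case error stays above a constant.

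Our bounds do not explain the numerical gaps of Ref.~\cite{woelckert}, because they are asymptotic or have very small constants.
The upper bounds say nothing about the Kullback-Leibler divergence or the total variation distance, and they do not show that greedy selection finds the circuits.
It remains open whether polynomially many gates, or gates of order $O(\log n)$, reach the optimal rate, and which power of the logarithm is correct for the MMD.

\appendix

\section{Fourier tools}\label{app:tools}

Inner products and norms of functions on $\F^n$ refer to the uniform measure, and $\|\cdot\|$ is the $L^2$ norm.
The degree of $h$ is the largest $|x|$ with $\hat h(x)\neq0$.
We write $h^{\leq d}$ and $h^{>d}$ for the parts of $h$ with $|x|\leq d$ and $|x|>d$.
Bonami's lemma states that a real function of degree at most $d$ satisfies \cite[Ch.~9]{odonnell}
\begin{equation}\label{eq:bonami}
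    \E|h|^4\leq9^d\|h\|^4.
\end{equation}
It extends to complex $h$ by the triangle inequality for $\|(\operatorname{Re}h)^2+(\operatorname{Im}h)^2\|$.
For any $h$, any set $J$ and any $d\geq0$, splitting $h$ at degree $d$ and applying the Cauchy-Schwarz inequality and Eq.~\eqref{eq:bonami} to $h^{\leq d}\one_J$ gives
\begin{equation}\label{eq:smallset}
    \|h\one_J\|^2\leq2\cdot3^d\sqrt{\Pr[J]}\,\|h\|^2+2\|h^{>d}\|^2.
\end{equation}

The operator $D_ih(z)=[h(z)-h(z\oplus e_i)]/2$ is the orthogonal projection onto the characters $\chi_x$ with $x_i=1$.
The sum $L=\sum_iD_i$ multiplies $\chi_x$ by $|x|$.
Let $T_t$ multiply $\chi_x$ by $t^{|x|}$, so that $L^{-1}h=\int_0^1T_th\,dt/t$ for $h$ of mean zero.

\begin{lemma}\label{lem:pointwise}
    Let $u_1,\dots,u_r$ be real functions of mean zero with $\sum_ju_j(z)^2\leq M$ for all $z$.
    Then $\sum_{i,j}(D_iL^{-1}u_j(z))^2\leq\pi^2M/4$ for all $z$.
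\end{lemma}

\begin{proof}
    Fix $0<t<1$ and let $\xi\in\F^n$ have independent bits with $\E(-1)^{\xi_i}=t$.
    The variables $\zeta_i=((-1)^{\xi_i}-t)/\sqrt{1-t^2}$ are orthonormal.
    The formula \cite{ivv}
    \begin{equation*}
        D_iT_th(z)=\frac{t}{\sqrt{1-t^2}}\,\E_\xi[h(z\oplus\xi)\zeta_i]
    \end{equation*}
    holds because for $h=\chi_x$ both sides equal $x_it^{|x|}\chi_x(z)$.
    Bessel's inequality gives $\sum_{i,j}(D_iT_tu_j(z))^2\leq Mt^2/(1-t^2)$.
    The claim follows from Minkowski's integral inequality and $\int_0^1dt/\sqrt{1-t^2}=\pi/2$.
\end{proof}

The next lemma is in the spirit of the stability theorem of Kindler and Safra~\cite{kindler}.
For real $P$, let $\|P\|_{\mathbb{Z}}$ be the $L^2$ norm of the distance from $P(z)$ to the nearest integer.

\begin{lemma}\label{lem:lift}
    Let $P$ be a real function of degree at most $k$.
    \begin{enumerate}
        \item If $P$ is integer valued and $\|P\|<3^{-k}$, then $P=0$.
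        \item If $\|P\|_{\mathbb{Z}}\leq3^{-k}/14$, then there is a $Q$ of degree at most $k$ such that $P-Q$ is integer valued and $\|Q\|\leq2\|P\|_{\mathbb{Z}}$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    The first statement follows from $\|P\|^2\leq\E P^4\leq9^k\|P\|^4$.

    We prove the second by induction on $n$, for all $k$ at once.
    If $P$ is constant, which covers $n=0$ and $k=0$, we subtract the nearest integer.
    Otherwise put $\epsilon=\|P\|_{\mathbb{Z}}$ and let $P_0$ and $P_1$ be the restrictions to $z_n=0$ and $z_n=1$.
    Since $\|P_0\|_{\mathbb{Z}}^2+\|P_1\|_{\mathbb{Z}}^2=2\epsilon^2$, we may assume $\|P_0\|_{\mathbb{Z}}\leq\epsilon$ by symmetry.
    The difference $P_1-P_0$ has degree at most $k-1$ and $\|P_1-P_0\|_{\mathbb{Z}}\leq2\epsilon\leq3^{-(k-1)}/14$.
    The induction hypothesis gives functions $Q_0$ for $P_0$ and $Q'$ for $P_1-P_0$.
    Then $Q=Q_0+z_nQ'$, with $z_n\in\{0,1\}$, has degree at most $k$, differs from $P$ by integers and has $\|Q\|\leq6\epsilon$.

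    Where $|Q|\leq1/2$, the value $|Q|$ is the distance from $P$ to the integers, and elsewhere $Q^2\leq4Q^4$.
    Hence
    \begin{equation*}
        \|Q\|^2\leq\epsilon^2+4\cdot9^k\|Q\|^4\leq\epsilon^2+\tfrac34\|Q\|^2,
    \end{equation*}
    because $4(6/14)^2<3/4$.
    This gives $\|Q\|\leq2\epsilon$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
    Put $w=\lceil\log_2n\rceil$, $M=2^{3w}\geq n^3$ and $B=\lfloor n/(4w+1)\rfloor$.

    \emph{The list.}
    Draw $x^{(1)},\dots,x^{(M)}$ independently from $q$.
    By Hoeffding's inequality and a union bound, the condition
    \begin{equation}\label{eq:list}
        \Bigl|\frac1M\sum_{y=1}^M\chi_a(x^{(y)})-C^a_q\Bigr|\leq\frac2n\quad\text{for all }a
    \end{equation}
    fails with probability at most $2^{n+1}e^{-2n}<1$.
    We fix a list that satisfies it.

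    \emph{Single bitstrings.}
    Choose $i_0$ with $a_0\cdot e_{i_0}=1$.
    Put $\gamma_i=\frac\pi2\chi_{e_i}$ if $a_0\cdot e_i=1$, and $\gamma_i=\frac\pi2(\chi_{e_i\oplus e_{i_0}}-\chi_{e_{i_0}})$ otherwise.
    Each $\gamma_i$ satisfies Eq.~\eqref{eq:odd}, and $e^{\ii\gamma_i}$ equals $\ii\chi_{e_i}$ in the first case and $\chi_{e_i}$ in the second.
    Hence $\varphi_y=\sum_ix^{(y)}_i\gamma_i$ satisfies Eq.~\eqref{eq:odd}, and $e^{\ii\varphi_y}$ is a constant multiple of $\chi_{x^{(y)}}$.

    \emph{The election.}
    Choose $B$ disjoint blocks of $4w+1$ coordinates.
    On each block, fix a surjective linear map to $\F^{4w}$ whose kernel contains the restriction of $a_0$.
    We read the image of $z$ in block $\beta$ as a key in $\{0,\dots,2^w-1\}$ and a label $Y_\beta(z)\in\{1,\dots,M\}$.
    All keys and labels are independent, uniform and invariant under $z\mapsto z\oplus a_0$.
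    One block beats another if its key is smaller, with ties broken by the index.
    Let $Y(z)$ be the label of the unbeaten block, which is uniform on $\{1,\dots,M\}$.

    A given block has a minimal key with probability
    \begin{equation*}
        2^{-w}\sum_{v=1}^{2^w}(v2^{-w})^{B-1}\leq\frac1B+2^{-w}\leq\frac2B.
    \end{equation*}
    Flipping one coordinate changes $Y$ only if it lies in a block that has a minimal key before or after the flip.
    Flipping the coordinates of $a$ in turn gives $\Pr[Y(z\oplus a)\neq Y(z)]\leq4|a|/B$.

    Put $\varphi_*(z)=\varphi_{Y(z)}(z)$ and $f_*=e^{\ii\varphi_*}$.
    If $Y(z\oplus a)=Y(z)=y$, then $f_*(z\oplus a)\overline{f_*(z)}=\chi_a(x^{(y)})$.
    By Eqs.~\eqref{eq:corr} and~\eqref{eq:list}, the correlation of $|\hat f_*|^2$ at $a$ is within $2/n+8|a|/B$ of $C^a_q$.

    \emph{Reducing the order.}
    We replace the election by a polynomial that is correct on most inputs, in the style of probabilistic polynomials \cite{aspnes}.
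    Call a block a finalist if its key is less than $\lceil2^w(\log n)/B\rceil$.
    For large $n$, the number $F$ of finalists is binomial with mean $\mu\in[\log n,\log n+1]$.
    With $T=\lceil6\mu\rceil$, we have $\Pr[F=0]\leq e^{-\mu}\leq1/n$ and $\Pr[F\geq T]\leq(e\mu/T)^T\leq2^{-T}\leq1/n$.
    Let $N_\beta$ be the number of blocks that beat $\beta$, and put
    \begin{align*}
        I_\beta&=\one[\beta\text{ is a finalist}]\prod_{t=1}^T\Bigl(1-\frac{N_\beta}{t}\Bigr),\\
        \varphi(z)&=\sum_\beta I_\beta(z)\,\varphi_{Y_\beta(z)}(z).
    \end{align*}
    Only finalists beat a finalist.
    For $1\leq F\leq T$, the value $I_\beta$ is therefore one for the unbeaten block and zero for all others.
    Thus $\varphi=\varphi_*$ except with probability $2/n$, which changes Eq.~\eqref{eq:corr} by at most $8/n$.
    The total error at $a$ is at most $10/n+8|a|/B=O(|a|\log n/n)$.

    The function $\varphi$ satisfies Eq.~\eqref{eq:odd}, so it is the phase of a trapped circuit.
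    Each $N_\beta$ is a sum of functions of $\beta$ and one other block.
    Hence $\varphi$ is a sum of terms, each a function of at most $T+1$ blocks times one of the at most $2n$ characters in the $\gamma_i$.
    The circuit has order at most $(T+1)(4w+1)+2=O(\log^2n)$ and at most $2n(B2^{4w+1})^{T+1}=n^{O(\log n)}$ gates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bunching}}\label{app:bunching}

\begin{proof}
    Put $\nu=1$ for the first statement and $\nu=2$ for the second.
    We may assume $\Var N\leq2\lambda$.
    Unless stated otherwise, $i$ runs over $1,\dots,n$ and $j$ over $1,\dots,r$.
    Put $\ell=\log(1/\delta)$ and $d=\ell/8$, so that $1/\ell\leq\lambda/\ell\leq\eta$ and $\sqrt\delta=O(1/\ell)$.
    Since $3^d\delta^{1/4}\leq e^{-\ell/9}$, Eq.~\eqref{eq:smallset} gives
    \begin{equation}\label{eq:rare}
        \|h\one_J\|^2\leq O(1/\ell)\|h\|^2+2\|h^{>d}\|^2
    \end{equation}
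    whenever $\Pr[J]\leq2\sqrt\delta$.

    \emph{Currents.}
    Define real functions $s_i$ and $b_i$ by $\bar fD_if=s_i+\ii b_i$.
    We call $b_i$ the current in direction $i$.
    Since $|f|=1$,
    \begin{equation*}
        s_i=|D_if|^2,\qquad b_i(z)=-\tfrac12\operatorname{Im}\bigl[\overline{f(z)}f(z\oplus e_i)\bigr],
    \end{equation*}
    and $b_i^2=s_i-s_i^2$.
    The shift by $e_i$ fixes $s_i$ and negates $b_i$, so $D_ib_i=b_i$.
    By Parseval's identity $\E s_i=\Pr[x_i=1]$, so the set $J_i=\{s_i>\sqrt\delta\}$ has probability at most $\sqrt\delta$.
    With $S=\sum_js_j$ and $m=\sum_jb_j$,
    \begin{equation}\label{eq:variance}
        \Var N=\Bigl\|\sum_jD_jf-\lambda f\Bigr\|^2=\|S-\lambda\|^2+\|m\|^2.
    \end{equation}
    Our goal is a lower bound on $\|m\|$.

    \emph{The currents carry almost all of $\lambda$.}
    We have $\E N^2\leq3\lambda^2$ and $\Pr[|x|>d]\leq(\lambda+K)/d\leq16\eta$.
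    The Cauchy-Schwarz inequality gives
    \begin{equation*}
        \sum_j\|(D_jf)^{>d}\|^2=\E\bigl[N\one[|x|>d]\bigr]=O(\sqrt\eta)\lambda.
    \end{equation*}
    With Eq.~\eqref{eq:rare} and $s_j\leq1$, we obtain
    \begin{equation*}
        \sum_j\E s_j^2\leq\sqrt\delta\,\lambda+\sum_j\|(D_jf)\one_{J_j}\|^2=O(\sqrt\eta)\lambda.
    \end{equation*}
    Hence $\sum_j\|b_j\|^2\geq(1-O(\sqrt\eta))\lambda$.

    We truncate the currents to
    \begin{equation*}
        u_j(z)=b_j(z)\,\one[S(z)\leq2\lambda]\,\one[S(z\oplus e_j)\leq2\lambda].
    \end{equation*}
    Then $D_ju_j=u_j$, so $u_j$ has mean zero, and $\sum_ju_j^2\leq2\lambda$ everywhere.
    As $b_j^2\leq s_j$ and the shift by $e_j$ fixes $s_j$, the truncation lowers $\sum_j\|b_j\|^2$ by at most $2\E[S\one[S>2\lambda]]$.
    For $S>2\lambda$ we have $S\leq2(S-\lambda)^2/\lambda$, so this loss is at most $8\leq8\eta\lambda$ by Eq.~\eqref{eq:variance}.
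    The number $U^2=\sum_j\|u_j\|^2=\sum_j\langle b_j,u_j\rangle$ therefore satisfies
    \begin{equation}\label{eq:U}
        (1-O(\sqrt\eta))\lambda\leq U^2\leq\lambda.
    \end{equation}

    \emph{Test functions.}
    Put $G_{ij}=D_iL^{-1}u_j$.
    Then $\sum_iG_{ij}=u_j$ and $D_iG_{ij}=D_jG_{ij}=G_{ij}$, so $|G_{ij}|$ is invariant under the shifts by $e_i$ and $e_j$.
    For $x\neq0$ we have $\sum_i\hat G_{ij}(x)^2=\hat u_j(x)^2/|x|$.
    Together with Lemma~\ref{lem:pointwise}, this gives
    \begin{equation}\label{eq:G}
    \begin{gathered}
        \sum_{i,j}\|G_{ij}\|^2\leq\lambda,\qquad\sum_{i,j}\|G_{ij}^{>d}\|^2\leq\frac\lambda d,\\
        \sum_{i,j}G_{ij}(z)^2\leq5\lambda\quad\text{for all }z.
    \end{gathered}
    \end{equation}

    \emph{The curl contributes little.}
    Put $\omega_{ij}=D_ib_j-D_jb_i$, which vanishes for $i=j$.
    For $i\neq j$, let $f_0,f_1,f_2,f_3$ be the values of $f$ at $z$, $z\oplus e_i$, $z\oplus e_i\oplus e_j$ and $z\oplus e_j$.
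    Then
    \begin{equation*}
        \omega_{ij}(z)=\tfrac14\operatorname{Im}\bigl[\bar f_0f_1+\bar f_1f_2+\bar f_2f_3+\bar f_3f_0\bigr],
    \end{equation*}
    which is half the signed area of the quadrilateral $f_0f_1f_2f_3$.
    We cut it into the triangles $f_0f_1f_3$ and $f_2f_3f_1$.
    A triangle inscribed in the unit circle has area one quarter of the product of its sides.
    The first triangle has the sides $2\sqrt{s_i(z)}$ and $2\sqrt{s_j(z)}$, and its third side is at most $2w_{ij}(z)$, where
    \begin{equation*}
        w_{ij}=\min\{1,\sqrt{s_i}+\sqrt{s_j}\}.
    \end{equation*}
    The same holds for the second triangle at $z\oplus e_i\oplus e_j$.
    With $A_{ij}=\sqrt{s_is_j}\,w_{ij}$, we conclude
    \begin{equation}\label{eq:area}
        |\omega_{ij}(z)|\leq A_{ij}(z)+A_{ij}(z\oplus e_i\oplus e_j).
    \end{equation}

    Put $\Gamma=\sum_{i,j}w_{ij}^2G_{ij}^2$.
    Since $w_{ij}^2\leq4\sqrt\delta+\one_{J_i\cup J_j}$, Eqs.~\eqref{eq:rare} and~\eqref{eq:G} give $\E\Gamma=O(\lambda/\ell)=O(\eta)$.
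    Moreover $\Gamma\leq5\lambda$ everywhere.
    The inequality $t\leq c+t^2/(4c)$ with $t=S-\lambda$ and $c=\lambda/\sqrt\eta$ yields
    \begin{align*}
        \E[S\Gamma]&\leq\Bigl(\lambda+\frac{\lambda}{\sqrt\eta}\Bigr)\E\Gamma+5\lambda\,\frac{\sqrt\eta\,\|S-\lambda\|^2}{4\lambda}\\
        &=O(\sqrt\eta)\lambda.
    \end{align*}
    We now use Eq.~\eqref{eq:area}, the invariance of $|G_{ij}|$, and the Cauchy-Schwarz inequality first over $(i,j)$ and then over $z$.
    This gives
    \begin{equation}\label{eq:curl}
    \begin{split}
        \Bigl|\sum_{i,j}\langle\omega_{ij},G_{ij}\rangle\Bigr|&\leq2\,\E\sum_{i,j}A_{ij}|G_{ij}|\\
        &\leq2\,\E\sqrt{\textstyle\bigl(\sum_is_i\bigr)S\Gamma}\\
        &\leq2\sqrt{(\lambda+K)\E[S\Gamma]}\\
        &=O(\eta^{1/4})\lambda.
    \end{split}
    \end{equation}

    \emph{The gradient part.}
    Put $\psi=L^{-1}\sum_ju_j$.
    Since $\langle D_jb_i,G_{ij}\rangle=\langle b_i,L^{-1}u_j\rangle$,
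    \begin{equation}\label{eq:split}
    \begin{split}
        U^2&=\sum_{i,j}\langle D_ib_j,G_{ij}\rangle\\
        &=\sum_{i,j}\langle\omega_{ij},G_{ij}\rangle+\sum_{i>r}\langle b_i,\psi\rangle+\langle m,\psi\rangle.
    \end{split}
    \end{equation}
    The energy $H=\langle\psi,L\psi\rangle=\sum_i\|D_i\psi\|^2$ satisfies $H=\sum_j\langle D_j\psi,u_j\rangle\leq\sqrt H\,U$, so $H\leq\lambda$.
    The middle term of Eq.~\eqref{eq:split} equals $\sum_{i>r}\langle b_i,D_i\psi\rangle$ and is at most $\sqrt{KH}\leq\sqrt\eta\,\lambda$.

    We claim that $\hat m(x)=0$ for $|x|<\nu$.
    Since $D_jb_j=b_j$, every $x$ with $\hat b_j(x)\neq0$ has $x_j=1$, which settles $\nu=1$.
    For $\nu=2$, Eq.~\eqref{eq:odd} gives $f(z\oplus a_0)=\overline{f(z)}$ and hence $b_j(z\oplus a_0)=-b_j(z)$.
    Every such $x$ then also has $a_0\cdot x=1$.
    As $a_0$ vanishes on the first $r$ qubits, $x$ has a second nonzero bit, which proves the claim.

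    It follows that $\langle m,\psi\rangle\leq\|m\|\sqrt{H/\nu}$.
    Inserting Eqs.~\eqref{eq:variance}, \eqref{eq:U} and~\eqref{eq:curl} into Eq.~\eqref{eq:split} gives
    \begin{equation*}
        (1-O(\eta^{1/4}))\lambda\leq\sqrt{\lambda\Var N/\nu}.
    \end{equation*}
    If the left side is nonnegative, squaring proves the theorem.
    Otherwise the claimed bound is negative for a suitable $c_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We number the qubits so that the pairs are $g_j=e_j\oplus e_{r+j}$.
We use the basis $v_1,\dots,v_n$ of frequencies with
\begin{equation}\label{eq:basis}
    v_{r+j}=e_j\oplus e_{r+j}\ \ (1\leq j\leq r),\quad v_i=e_i\ \ \text{otherwise}.
\end{equation}
All of them have weight at most two.
Because $a_0$ agrees on the two qubits of every pair, it lies in the span of $v_{r+1},\dots,v_n$.
Under $q_{r,\rho}$, the bits $y_i=v_i\cdot x$ are independent with mean $\rho$ for $i\leq r$ and zero for $i>r$.

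\begin{proof}
    Fix $\eta\in(0,1)$ with $c_2\eta^{1/4}\leq1/4$.
    Put
    \begin{equation*}
        \lambda_0=\Bigl\lceil\frac\eta8\log n\Bigr\rceil,\quad\rho=\frac{\lambda_0}r,\quad\delta=n^{-1/4},\quad c_3=\frac{\eta^2}8.
    \end{equation*}
    Suppose that $p\in\mathcal{T}(a_0)$ has $\epsilon=\Delta_2(q_{r,\rho},p)<c_3\log n/n$, and let $x\sim p$.
    Let $V$ be the matrix with columns $v_i$.
    Then $y=V^{\top}x$ is the output of the IQP circuit with phase $\varphi(Vz)$, whose generators are the $V^{\top}g$.
    This circuit is trapped for $V^{-1}a_0$, which vanishes on the first $r$ qubits.

    We check the hypotheses of Theorem~\ref{thm:bunching} for $y$.
    The probability $\Pr[y_i=1]=(1-C^{v_i}_p)/2$ is within $\epsilon/2$ of its value under the target.
    For large $n$ it is therefore at most $\delta$, and
    \begin{equation*}
        \lambda=\lambda_0+o(1),\qquad K\leq\frac{n\epsilon}2\leq\frac{\eta\lambda_0}2.
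    \end{equation*}
    Since $\eta\log(1/\delta)=(\eta/4)\log n$, Eq.~\eqref{eq:dilute} holds for large $n$.
    The theorem gives $\Var N\geq3\lambda/2$ for $N=y_1+\dots+y_r$.

    For $i,j\leq r$, the covariance of $y_i$ and $y_j$ is $(C_p^{e_i\oplus e_j}-C_p^{e_i}C_p^{e_j})/4$, which is within $\epsilon$ of its value under the target.
    Hence $\Var N\leq\lambda_0+r^2\epsilon=\lambda_0+o(1)$.
    This is a contradiction for large $n$.

    For the second statement, let $q'$ be uniform on the strings of weight $\lambda_0$ that vanish outside the first $r$ qubits.
    Its first $r$ bits have mean $\rho$ and a constant sum.
    If $p\in\mathcal{A}$ has $\epsilon=\Delta_2(q',p)<c_3\log n/n$, the same estimates apply with $x$ in place of $y$.
    They give $\Var N\leq r^2\epsilon=o(1)$, while Theorem~\ref{thm:bunching} gives $\Var N\geq3\lambda/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

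\begin{proof}
    Put $\epsilon=\Delta_2(q_{r,\rho},p)$, where we may assume $\epsilon\leq\rho$.
    With the basis of Eq.~\eqref{eq:basis}, the functions $P_i(z)=[\varphi(z\oplus v_i)-\varphi(z)]/(2\pi)$ have degree at most $k$.
    Equation~\eqref{eq:corr} gives $1-C^{v_i}_p=2\E\sin^2(\pi P_i)$, and so
    \begin{equation}\label{eq:sandwich}
        8\|P_i\|_{\mathbb{Z}}^2\leq1-C^{v_i}_p\leq2\pi^2\|P_i\|_{\mathbb{Z}}^2.
    \end{equation}
    The middle term is within $\epsilon$ of $2\rho$ for $i\leq r$ and at most $\epsilon$ for $i>r$.
    In particular $\|P_i\|_{\mathbb{Z}}^2\leq3\rho/8<9^{-k}/14^2$.
    Lemma~\ref{lem:lift} gives functions $Q_i$ of degree at most $k$ that differ from $P_i$ by integers and satisfy
    \begin{equation}\label{eq:Q}
        \|P_i\|_{\mathbb{Z}}\leq\|Q_i\|\leq2\|P_i\|_{\mathbb{Z}}\leq3^{-k}/7.
    \end{equation}

    For all $i,j\leq n$, the three expressions
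    \begin{gather*}
        Q_j(z\oplus a_0)+Q_j(z),\qquad Q_j(z\oplus v_j)+Q_j(z),\\
        Q_j(z\oplus v_i)-Q_j(z)-Q_i(z\oplus v_j)+Q_i(z)
    \end{gather*}
    vanish with $P$ in place of $Q$, the first by Eq.~\eqref{eq:odd}.
    They are therefore integer valued.
    They have degree at most $k$ and norm less than $3^{-k}$, so they vanish by Lemma~\ref{lem:lift}.
    The first two identities show that $\hat Q_j(g)=0$ unless $a_0\cdot g=v_j\cdot g=1$.
    The third shows that $\hat Q_j(g)=\hat Q_i(g)$ whenever $v_i\cdot g=v_j\cdot g=1$.

    Consider $g$ with $|g|\leq k$ and $a_0\cdot g=1$.
    At most $k$ indices $j\leq r$ have $v_j\cdot g=1$.
    At least one index $i>r$ has $v_i\cdot g=1$, because $a_0$ lies in the span of these $v_i$.
    Summing over $g$ gives
    \begin{equation*}
        \sum_{j\leq r}\|Q_j\|^2\leq k\sum_{i>r}\|Q_i\|^2.
    \end{equation*}
    By Eqs.~\eqref{eq:sandwich} and~\eqref{eq:Q}, the left side is at least $r(2\rho-\epsilon)/(2\pi^2)$ and the right side is at most $k(n-r)\epsilon/2$.
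    With $n-r\leq3r$, we obtain $2\rho\leq(3\pi^2k+1)\epsilon\leq32k\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mmd}}\label{app:mmd}

\begin{proof}
    The first statement follows from Theorem~\ref{thm:upper} and $\E_{a\sim\Lambda_\sigma}|a|^2\leq np_\sigma+n^2p_\sigma^2\leq n^2/\sigma^4$.

    For the second, choose $g$ of weight $W\geq n-1$ with $a_0\cdot g=0$.
    At the angle $\pi/4$, this gate gives the uniform distribution $q$ on $\{0,g\}$.
    With $\kappa=e^{-1/(2\sigma^2)}$, put
    \begin{equation*}
        h_\pm(x)=\E_{a\sim\Lambda_\sigma}\Bigl[\chi_a(x)\frac{1\pm\chi_a(g)}2\Bigr]=\frac{\kappa^{|x|}\pm\kappa^{|x\oplus g|}}2.
    \end{equation*}
    The Cauchy-Schwarz inequality gives $|\E_ph_\pm-\E_qh_\pm|\leq\MMD_\sigma(q,p)$.
    The range of $\sigma$ gives $1-\kappa\geq1/(4\sigma^2)$ and $\kappa^{W/2}\leq e^{-1/8}$.
    We have $h_+(0)=h_+(g)$, and for $x\notin\{0,g\}$ the inequality $|x|+|x\oplus g|\geq W$ implies
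    \begin{align*}
        h_+(0)-h_+(x)&\geq\tfrac12(1-\kappa^{|x|})(1-\kappa^{|x\oplus g|})\\
        &\geq\tfrac12(1-\kappa)(1-\kappa^{W/2})=\Omega(\sigma^{-2}).
    \end{align*}
    This proves the claim if $p(0)+p(g)\leq7/8$.

    Suppose now that $p(0)+p(g)>7/8$.
    Since $f(z\oplus a_0)=\overline{f(z)}$ and $a_0\cdot g=0$, both $\hat f(0)$ and $\hat f(g)$ are real.
    Therefore $|\hat f(0)|+|\hat f(g)|=\max_\pm|\E[f(1\pm\chi_g)]|\leq1$.
    The smaller of $p(0)$ and $p(g)$ is at most $1/4$, so they differ by at least $3/8$.
    We have $|h_-(x)|\leq h_-(0)=-h_-(g)=(1-\kappa^W)/2$ for all $x$.
    Hence $\E_qh_-=0$ and $|\E_ph_-|\geq(3/8-1/8)h_-(0)=\Omega(1)$, which proves the claim in this case as well.

    For the third statement, let $\varphi$ be the phase of the given circuit.
    Fix a qubit $j$ and replace every generator $g$ of even order by $g\oplus e_j$, merging equal generators.
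    The new circuit has at most $m$ gates of odd order at most $k+1$, and we call its distribution $p_j$.
    Its phase agrees with $\varphi$ on the half $z_j=0$.
    Put $h_a(z)=\cos(\varphi(z\oplus a)-\varphi(z))$.
    If $a_j=0$, the corresponding function of the new circuit agrees with $h_a$ on this half and is invariant under $z\mapsto z\oplus1^n$.
    Hence $C^a_{p_j}=\E[h_a\mid z_j=0]=C^a_q+\hat h_a(e_j)$.
    If $a_j=1$, the error is at most two.
    Since $\sum_j\hat h_a(e_j)^2\leq1$,
    \begin{equation*}
        \frac1n\sum_{j=1}^n\MMD^2_\sigma(q,p_j)\leq4p_\sigma+\frac1n\leq\frac1{\sigma^2}+\frac1n,
    \end{equation*}
    and some $j$ is at most the average.
\end{proof}

\section{Examples}\label{app:examples}

Both examples use linearly independent generators.
Different sets of gates then produce different bitstrings, so the output is the sum of a random set of generators that contains each $g$ independently with probability $\sin^2\theta_g$.

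\begin{example}[The last qubits must be quiet]\label{ex:needed}
    Let $n\geq2r$ and give every gate the angle $\arcsin\sqrt{\lambda/r}$, with $r$ much larger than $e^{\lambda/\eta}$ and $\lambda\geq1/\eta$.
    The generators $e_j\oplus e_{r+j}$ for $j\leq r$ are trapped for the indicator vector of the last $n-r$ qubits.
    They satisfy all hypotheses of Theorem~\ref{thm:bunching} with $\delta=\lambda/r$, except that $K=\lambda$.
    The generators $e_j\oplus e_n$ for $j\leq r$ are trapped for $e_n$.
    They satisfy all hypotheses, except that qubit $n$ flips with probability close to $1/2$.
    In both cases $N$ is binomial and $\Var N<\lambda$, so the conclusion of the second statement fails for small $\eta$.
\end{example}

\begin{example}[Three-body imitation of the pair target]\label{ex:spread}
    Let $a_0=1^n$ and take the pair target of Theorem~\ref{thm:lower}.
    Assign to every pair its own set of $t=\lfloor(n-2r)/r\rfloor$ idle qubits.
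    Replace $g_j$ by the $t$ three-body generators $g_j\oplus e_i$ with $i$ in this set, at the angle $\arcsin\sqrt{\rho'}$, where $\rho'<1/2$ solves $(1-2\rho')^t=1-2\rho$.
    The joint distribution of the pairs is then exact.
    Every idle qubit flips with probability at most $\rho'=O(\rho/t)$, so $\Delta\leq2\rho'=O(\log n/n)$.
\end{example}

\end{document}
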